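# Robust Conformal Coverage from a Single Hoeffding Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns any classifier into a set predictor with a prescribed coverage rate. Yan, Romano and Weng (2024) showed that their method RSCP+ keeps this rate under $\ell_2$-bounded attacks with finitely many Gaussian samples. Their proof passes through the exact smoothed score, which has two costs: (i) it needs a nonlinear Lipschitz bound for that score, and (ii) it must control two Monte Carlo errors. We give a shorter, self-contained proof. If an attack removes the true label, then one weighted difference of the perturbed and clean scores is far above its mean, so one application of Hoeffding's inequality proves the coverage guarantee. The same inequality recovers their score bound with the original constants. The argument also halves the coverage lost to sampling.

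## 1 Introduction

Given a test input $x_{n+1}$ with unknown label $y_{n+1}$, conformal prediction (Vovk et al., 2005) outputs a set of labels satisfying

$$\mathbb P[y_{n+1}\in C(x_{n+1})]\ge 1-\alpha. \tag{1}$$

An attacker who replaces $x_{n+1}$ by $\tilde x_{n+1}$, with $\|\tilde x_{n+1}-x_{n+1}\|_2\le\epsilon$, can invalidate (1). Gendler et al. (2022) used Gaussian smoothing to build larger sets with

$$\mathbb P[y_{n+1}\in C_\epsilon(\tilde x_{n+1})]\ge 1-\alpha, \tag{2}$$

assuming that Gaussian expectations can be computed exactly. Yan et al. (2024) removed this assumption with RSCP+. Their main result has two parts: a bound on the Monte Carlo score under attack (their Theorem 1), and the resulting guarantee (2) (their Corollary 2).

Their proof moves from the clean sample mean to its expectation, then to the perturbed expectation, and then to the perturbed sample mean. We compare the two sample means directly. Our contributions are as follows.

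1. In Sec. 3 we derive both parts from one linear inequality. The coverage guarantee takes one concentration step and no Lipschitz lemma.
2. The proof loses $\beta$ in coverage rather than $2\beta$, where $\beta$ is the Monte Carlo confidence parameter.
3. In Sec. 4 we show, as a by-product, that one of the two Hoeffding margins of RSCP+ can be deleted when the threshold is at least $1/2$.

The proof uses two textbook facts, (3) and (6) below. Both are proved in Appendix A.

## 2 Background and related works

### 2.1 Conformal prediction

Let $(x_i,y_i)\in\mathbb R^p\times[K]$, $1\le i\le n+1$, be i.i.d., and use the first $n$ pairs for calibration. Given scores $s_1,\dots,s_n$ and a level $q\in(0,1]$, the *level-$q$ threshold* $\tau$ is the $\lceil (n+1)q\rceil$-th smallest of $s_1,\dots,s_n,+\infty$. If $s_1,\dots,s_{n+1}$ are exchangeable, then

$$\mathbb P[s_{n+1}\le\tau]\ge q. \tag{3}$$

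### 2.2 Randomized smoothing and RSCP+

Fix a measurable base score $S:\mathbb R^p\times[K]\to[0,1]$, a noise level $\sigma>0$, a sample size $N\ge1$ and $\beta\in(0,1)$. A *batch* consists of independent vectors $\delta_1,\dots,\delta_N\sim\mathcal N(0,\sigma^2I_p)$. The Monte Carlo score and the Hoeffding margin are

$$\hat S(x,y)=\frac1N\sum_{i=1}^N S(x+\delta_i,y),\qquad b=\sqrt{\frac{\ln(1/\beta)}{2N}}. \tag{4}$$

RSCP+ scores each calibration pair with its own independent batch and computes the threshold $\tau$ at level $q=1-\alpha+2\beta$. It returns

$$C^+_\epsilon(x)=\{k:\hat S(x,k)\le T(\tau)\},\qquad T(t)=\Phi\Big(\Phi^{-1}(t+b)+\frac\epsilon\sigma\Big)+b. \tag{5}$$

Here $\Phi$ is the standard Gaussian cdf. We set $\Phi^{-1}(v)=+\infty$ for $v\ge1$, so every label is returned when $\tau+b\ge1$.

The margin comes from the inequality of Hoeffding (1963). If $\overline W$ is the average of $N$ i.i.d. variables with values in an interval of length $\ell>0$, then

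$$\mathbb P\big[\overline W>\mathbb E\overline W+\ell b\big]\le e^{-2Nb^2}=\beta. \tag{6}$$

**The existing proof.** Write $S_{\rm RS}=\mathbb E\hat S$ for the exact smoothed score. Yan et al. quote the bound

$$\Phi^{-1}\big(S_{\rm RS}(\tilde x,y)\big)\le\Phi^{-1}\big(S_{\rm RS}(x,y)\big)+\|\tilde x-x\|_2/\sigma \tag{7}$$

and attach a confidence bound to each side. Cohen et al. (2019) proved (7) for binary scores using the lemma of Neyman and Pearson (1933). For bounded scores, Salman et al. (2019) give a gradient proof, Kumar et al. (2020) extend the Neyman–Pearson proof, and Zhang et al. (2020) use Lagrangian duality. The simplest earlier complete proof that we know is that of Yan et al. with one of the last two arguments inserted. Later work on robust conformal prediction certifies different sets (Appendix B).

**What we borrow.** The sign comparison in (8) below is the classical one behind the Neyman–Pearson lemma. It appears as a dual bound in Zhang et al. (2020), and in terms of hockey-stick divergences in Balle and Wang (2018) and Dvijotham et al. (2020). Zargarbashi and Bojchevski (2025) evaluate a certificate only at the calibrated threshold. Zargarbashi et al. (2025) condition on that threshold and give the clean and perturbed inputs the same noise. The step we have not found in earlier work is to apply concentration to the weighted difference itself.

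## 3 Challenge 1: a direct proof of the guarantee

An attack succeeds at threshold $t$ if the clean score $A$ is at most $t$ while the perturbed score $B$ exceeds $T(t)$. In that case $B-\lambda A$ is large for every $\lambda>0$. We choose $\lambda$ so that the mean of this difference is easy to bound. The two margins in $T$ then add up to exactly the deviation that (6) requires.

**Theorem 1.** *Fix $y$ and points $x,\tilde x$ with $\|\tilde x-x\|_2\le\epsilon$. Put $A=\hat S(x,y)$ and $B=\hat S(\tilde x,y)$.*

*(a) If $A$ and $B$ use the same batch, then $\mathbb P[A\le t,\ B>T(t)]\le\beta$ for every $t\in[0,\infty]$.*

*(b) For any joint distribution of the two batches, $\mathbb P[B\le T(A)]\ge1-2\beta$.*

Part (b) is Theorem 1 of Yan et al. Coverage needs only part (a).

*Proof of Theorem 1.* The event $F_t=\{A\le t,\ B>T(t)\}$ is empty if $t+b\ge1$, so suppose that $t+b=\Phi(a)$ with $a\in\mathbb R$.

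Write $\tilde x-x=\sigma\rho u$ with $\|u\|_2=1$ and $0\le\rho\le\epsilon/\sigma$, and put $\xi(z)=\langle z-x,u\rangle/\sigma$. Let $g$ and $\tilde g$ be the densities of $\mathcal N(x,\sigma^2I_p)$ and $\mathcal N(\tilde x,\sigma^2I_p)$. Then $\xi$ has law $\mathcal N(0,1)$ under $g$ and $\mathcal N(\rho,1)$ under $\tilde g$, and $\tilde g=e^{\rho\xi-\rho^2/2}g$.

Take $\lambda=e^{-\rho a-\rho^2/2}$. The function $\tilde g-\lambda g$ is nonnegative where $\xi\ge-a$ and nonpositive elsewhere. Since $0\le S\le1$,

$$\mathbb E[B-\lambda A]=\int S(\cdot,y)\,(\tilde g-\lambda g)\le\int_{\xi\ge-a}(\tilde g-\lambda g)=\Phi(a+\rho)-\lambda\Phi(a). \tag{8}$$

On $F_t$ we have $A\le\Phi(a)-b$ and $B>\Phi(a+\rho)+b$, and therefore

$$B-\lambda A>\mathbb E[B-\lambda A]+(1+\lambda)\,b. \tag{9}$$

(a) With a common batch, $B-\lambda A$ is an average of $N$ i.i.d. variables in $[-\lambda,1]$. By (6), inequality (9) has probability at most $\beta$.

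(b) Whatever the value of $\lambda>0$, inequality (9) forces $B>\mathbb EB+b$ or $A<\mathbb EA-b$. By (6), applied to $B$ and $-A$, each event has probability at most $\beta$. Their union contains every $F_t$, so it contains $\{B>T(A)\}$. ∎

**Remark.** Appendix A.3 covers randomized base scores and the empirical Bernstein version of RSCP+.

We now take $t$ to be the calibrated threshold. The attacker may use the model, all the data, the calibration batches and private randomness. The test batch is drawn independently of these and of $\tilde x_{n+1}$, as the original proof also requires.

**Corollary 2** (Robust coverage of RSCP+). *Let $\tau$ be the level-$q$ threshold of the Monte Carlo calibration scores, and suppose $\|\tilde x_{n+1}-x_{n+1}\|_2\le\epsilon$. Then*

$$\mathbb P[y_{n+1}\in C^+_\epsilon(\tilde x_{n+1})]\ge q-\beta.$$

*In particular, the level $q=1-\alpha+2\beta$ of Yan et al. gives (2), and so does $q=1-\alpha+\beta$.*

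*Proof of Corollary 2.* Let $B=\hat S(\tilde x_{n+1},y_{n+1})$. For the analysis, define $A=\hat S(x_{n+1},y_{n+1})$ using the same test batch. The calibration scores and $A$ are i.i.d., so (3) gives $\mathbb P[A>\tau]\le1-q$. Conditionally on $(x_{n+1},\tilde x_{n+1},y_{n+1},\tau)$, Theorem 1(a) applies with $t=\tau$. Hence

$$\mathbb P[B>T(\tau)]\le\mathbb P[A>\tau]+\mathbb P[A\le\tau,\ B>T(\tau)]\le1-q+\beta.\qquad∎$$

This completes the proof of both statements of Yan et al.

## 4 Challenge 2: removing a margin

**Key idea.** The algorithm never computes the clean score $A$, so the analysis may couple it to $B$ in any way. The classical quantile coupling shortens the range of the summands of $B-\lambda A$ from $1+\lambda$ to $\max(1,\lambda)$. When $\lambda\le1$, one margin is then enough.

**Proposition 3.** *In the setting of Corollary 2, let $\tau'=\max(\tau,1/2)$. The set*

$$\Big\{k:\hat S(\tilde x_{n+1},k)\le\Phi\big(\Phi^{-1}(\tau')+\epsilon/\sigma\big)+b\Big\}$$

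*contains $y_{n+1}$ with probability at least $q-\beta$.*

This set is contained in (5) whenever $\tau\ge1/2-b$.

*Proof of Proposition 3.* Fix $x,\tilde x,y$ as in Theorem 1, and let $t=\Phi(a)\in[1/2,1)$. Inequality (8) holds for every real $a$, and here $\lambda=e^{-\rho a-\rho^2/2}\le1$.

Let $h,\tilde h:(0,1)\to[0,1]$ be the quantile functions of $S(x+\delta_1,y)$ and $S(\tilde x+\delta_1,y)$. For i.i.d. uniform variables $U_i$, the averages $A'=\frac1N\sum_i h(U_i)$ and $B'=\frac1N\sum_i\tilde h(U_i)$ have the laws of $A$ and $B$. Both functions are nondecreasing, so every increment of $\tilde h-\lambda h$ lies in $[-\lambda,1]$. Its values therefore lie in an interval of length $1$.

If $A'\le t$ and $B'>\Phi(a+\epsilon/\sigma)+b$, then (8) shows that $B'-\lambda A'$ exceeds its mean by more than $b$. By (6), this has probability at most $\beta$. Hence

$$\mathbb P\big[B\le\Phi(\Phi^{-1}(t)+\epsilon/\sigma)+b\big]\ge\mathbb P[A\le t]-\beta.$$

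The same bound is trivial for $t\ge1$. Apply it conditionally with $t=\tau'$, as in Corollary 2, and use $\mathbb P[A\le\tau']\ge q$. ∎

## 5 Comparison and discussion

Table 1 lists the steps needed to reach the coverage guarantee. The middle column is the proof of Yan et al. with a Neyman–Pearson or duality proof of (7) inserted.

| Step | Simplest earlier route | This paper |
|---|---|---|
| Rank argument (3) | yes | yes |
| Sign comparison of two Gaussian densities | yes | yes |
| Fitting a half-space or multiplier to the exact mean to get (7) | yes | no |
| Passing confidence bounds through (7) | yes | no |
| Applications of Hoeffding's inequality | 2 | 1 |
| Union bounds | 2 | 1 |
| Coverage lost to sampling | $2\beta$ | $\beta$ |

*Table 1: Steps in the proof of robust coverage.*

**Where is the saving?** It lies in the treatment of the sampling error. We claim no new Gaussian inequality: taken over all $a$, (8) is equivalent to (7). A fact of this strength is unavoidable, because letting $N\to\infty$ in Theorem 1(b), with $\beta<1/2$ fixed, returns (7). Here it is proved in one display and used in linear form.

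For the score bound alone the saving is smaller. Part (b) skips the two steps involving (7), but it still uses two tail events.

## 6 Conclusion

A successful attack on RSCP+ forces a large deviation of one bounded average. This observation, inequality (9), proves both the score bound and the coverage guarantee of Yan et al. It also shows that half of their coverage correction is enough.

## Appendix A: Further discussion on the proof in Sec. 3

The arguments in A.1 and A.2 are standard and are included for completeness.

### A.1 Why does the threshold cover the clean score?

Let $m=\lceil(n+1)q\rceil$. Call an index $i$ *low* if fewer than $m$ of $s_1,\dots,s_{n+1}$ are strictly smaller than $s_i$. The first $m$ indices in any sorted order are low. By exchangeability, $n+1$ is low with probability at least $m/(n+1)\ge q$. If $s_{n+1}>\tau$, then at least $m$ calibration scores are strictly smaller than $s_{n+1}$, so $n+1$ is not low. This proves (3), with ties allowed. ∎

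### A.2 Hoeffding's inequality

Shift and rescale the summands so that $\mathbb EW_1=0$ and $\ell=1$. The function $\psi(s)=\ln\mathbb Ee^{sW_1}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $W_1$ under the law reweighted by $e^{sW_1-\psi(s)}$. This variance is at most $1/4$, since $W_1$ stays within $1/2$ of the midpoint of its interval. Thus $\psi(s)\le s^2/8$, and Markov's inequality gives $\mathbb P[\overline W>b]\le e^{N(s^2/8-sb)}$ for $s>0$. Taking $s=4b$ proves (6). ∎

### A.3 Does the proof cover the variants of RSCP+?

**Randomized base scores.** Suppose $S$ also depends on an independent random seed. If the seed is redrawn at each evaluation, include the seeds in the batch. In (8), $S$ is then replaced by its average over the seed, which still lies in $[0,1]$. If the seed is drawn once per example, give $A$ and $B$ the same seed and condition on it when applying Theorem 1.

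**Empirical Bernstein margin.** Replace the outer $b$ in $T$ by any random $b'$ with $\mathbb P[B>\mathbb EB+b']\le\beta$. The last term of (9) becomes $b'+\lambda b$, which forces $B>\mathbb EB+b'$ or $A<\mathbb EA-b$. So Theorem 1(b) still holds. Since $T$ is nondecreasing, (3) then gives coverage at least $q-2\beta$.

For $N\ge2$, Maurer and Pontil (2009) show that

$$b'=\sqrt{\frac{2V\ln(2/\beta)}{N}}+\frac{7\ln(2/\beta)}{3(N-1)}$$

has the required property, where $V$ is the unbiased sample variance of the summands of $B$. This recovers the Bernstein statements in the appendix of Yan et al.

## Appendix B: Other related works

Zargarbashi et al. (2024) use the whole distribution of the noisy score, and Zargarbashi and Bojchevski (2025) binarize it. Both divide a confidence budget among calibration points and labels. Zargarbashi et al. (2025) avoid concentration by using one noise sample and raising the calibration level, and Zargarbashi et al. (2026) apply that approach to risk control for proxy certificates. Jeary et al. (2024) replace smoothing by neural network verification. These methods can be more efficient than RSCP+, but their guarantees concern outputs other than the set (5).
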